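# TWO CONVEX CONSTRAINTS CAN STALL MONOTONE STEEPEST DESCENT FOR ALL NONNEGATIVE WEIGHTS AND ALL STEP LENGTHS

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the restoration of feasibility of convex constraints by a sequence of controls in which no violated constraint grows and no satisfied constraint is lost. Brdys gave one algorithm with this property and another with a convergence theorem, and suggested combining them. We construct two strictly feasible constraints in $\mathbb R^3$ for which, from an open set of starting points, every such sequence of Euclidean steepest descent steps stays away from the feasible set. Each step may use any nonnegative weighting of the constraints and any length, both chosen with complete knowledge of the problem. One constraint cannot produce this effect.

Two further results concern steps opposite to arbitrary convex combinations of the current subgradients. With infinitely many constraints in Hilbert space, one instance stalls all such monotone sequences. With two constraints in $\mathbb R^6$, a random instance almost surely stalls every such monotone method that learns the constraints by examining them on points, lines and planes.

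## 1. Introduction

When a process violates its constraints, it is desirable to correct the control in stages, each of which can be applied at once because it makes nothing worse. Brdys [4] formulated this task for convex constraints with uncertain parameters. His Algorithm 2 meets the requirement but need not converge. His Algorithms 1 and 3 have convergence theorems but may break the requirement. He proposed building a new method from Algorithms 2 and 3.

This paper shows that no switching between the Euclidean search directions of these algorithms, no weights and no step rule give both properties on all problems. The result applies equally to steepest descent for nonsmooth multiobjective minimization.

Failure of steepest descent on a nonsmooth convex function is classical [8], [10]. Those examples are directed against particular line searches. The closest result known to us is that of Asl and Overton [1], whose function defeats all Armijo–Wolfe steps with a given Armijo parameter. Here nothing is assumed about the step lengths except monotonicity.

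## 2. Problem formulation and concept of the construction

Let $C$ be a real Hilbert space and let $P_i:C\to\mathbb R$ be convex and continuous. In [4] there are finitely many constraints, of the form $P_i(c)=\max_{\gamma\in\Gamma}\tilde P_i(c,\gamma)$ with $\Gamma$ compact. A control $c$ is feasible if $P_i(c)\le0$ for all $i$. We always assume that

$$\sup_i P_i(\bar c)<0\quad\text{for some }\bar c\in C. \tag{1}$$

Sequences may be finite or infinite.

**Definition 1**

A sequence $\{c_n\}$ is *monotone* if

$$P_i(c_{n+1})\le\max\{P_i(c_n),0\}\quad\text{for all } i,n. \tag{2}$$

This is requirement (32) of [4].

**Definition 2**

A *subgradient sequence* has the form $c_{n+1}=c_n-t_ng_n$, where $t_n\ge0$ and $g_n$ lies in the closed convex hull of $\bigcup_i\partial P_i(c_n)$.

For finitely many constraints, it is a *steepest descent sequence* if each $g_n$ is the element of least norm in $\sum_iw_i\partial P_i(c_n)$ for some weights $w_i\ge0$ with sum 1. The weights may change arbitrarily with $n$.

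**Proposition 1**

At a nonfeasible control, the directions of Algorithms 1, 2 and 3 of [4], taken in the Hilbert norm, give steepest descent steps. This includes the version of Algorithm 3 with positive weights.

**Proof**

We use a standard fact. If $D$ is convex and weakly compact and $0\notin D$, the support function of $D$ attains its minimum over the unit ball only at $-g/\|g\|$, where $g$ is the element of least norm in $D$. By (1), no convex combination of subgradients of constraints with $P_i(c)\ge0$ vanishes.

Algorithms 1 and 2 minimize $\max_{i\in I}P_i'(c;e)$ over $\|e\|\le1$, for a set $I$ of such constraints. Here $D=\operatorname{conv}\bigcup_{i\in I}\partial P_i(c)$. Its element of least norm belongs to some subset $\sum w_i\partial P_i(c)$ of $D$, and so has least norm in that subset.

Algorithm 3 minimizes the sum of $w_iP_i'(c;e)$ over the violated constraints, subject to $\|e\|\le1$ and to $P_i'(c;e)\le0$ whenever $P_i(c)\ge0$. The direction towards $\bar c$ satisfies the latter inequalities strictly. Hence there are multipliers $\mu_i\ge0$ such that every solution minimizes $\sum(w_i+\mu_i)P_i'(c;e)$ over the unit ball, with absent coefficients taken as zero. The same fact applies. ∎

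The next proposition serves only to show that two constraints are needed. It uses the longest permitted step, as does [1, Theorem 5] for the function studied there.

**Proposition 2**

For one constraint $P$ and any $c_0$, some monotone steepest descent sequence reaches a feasible control in finitely many steps.

**Proof**

Let the closed ball of radius $r>0$ about $\bar c$ be feasible. While $P(c_n)>0$, let $g_n$ be the subgradient of least norm and put $e_n=-g_n/\|g_n\|$. Move along $e_n$ by the largest $s_n\le r$ for which $P$ does not increase. Then $s_n>0$. From $P(\bar c-re_n)\le0$ we get $\langle e_n,\bar c-c_n\rangle\ge r$, so

$$\|c_{n+1}-\bar c\|^2\le\|c_n-\bar c\|^2-rs_n.$$

Suppose the sequence is infinite. Then $\sum s_n<\infty$ and $c_n\to c_\infty$. For large $n$ we have $s_n<r$, and therefore $P(c_n)=P(c_\infty)>0$.

Let $v\ne0$ be the subgradient of least norm at $c_\infty$. The $g_n$ are bounded and their weak cluster points lie in $\partial P(c_\infty)$, where $\langle v,\cdot\rangle\ge\|v\|^2$. Thus $\langle v,e_n\rangle<0$ for all large $n$. Summation gives $P(c_n)-P(c_\infty)\ge\langle v,c_n-c_\infty\rangle>0$, a contradiction. ∎

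Our pairs of constraints have the form $P_{1,2}=f\pm\ell$ with $\ell$ linear. While both are violated, (2) is equivalent to

$$f(c_{n+1})\le f(c_n)-|\ell(c_{n+1}-c_n)|. \tag{3}$$

Thus the data themselves impose a condition of sufficient decrease. As in [1], such a condition can make the steps summable near the floor of a sharp valley.

A method that is free to choose its steps could still escape by landing exactly on the floor. Each construction must therefore also exclude this.

## 3. A nonexistence theory

Put $h(x)=4x+\sqrt{1+x^2}-1$. This function is strictly convex. It satisfies $h(x)\le0$ for $x\le0$, and

$$4<h'(x)<5,\qquad 4x<h(x)<5x\qquad\text{for }x>0.$$

On $\mathbb R^2$ define

$$f_1=h(x)+6y,\qquad f_2=14|y|-3x,\qquad f_3=-115x,\qquad F=\max\{f_1,f_2,f_3\}.$$

Then

$$F(x,y)\ge|x|. \tag{4}$$

For $x\le0$ this follows from $F\ge f_3$. For $x>0$ it follows from $F\ge0.7f_1+0.3(-14y-3x)\ge1.9x$.

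Let $Z=\{(x,0):x\le0\}$. This half-line contains the minimum point of $F$. We show that steepest descent steps never reach it from outside.

**Lemma 1**

Let $p=(x,y)\notin Z$ and $|\sigma|\le1$. Let $g=(g^1,g^2)$ be the element of least norm in $\partial F(p)+(\sigma,0)$. Then

(a) $|g^1|\ge3/4$;

(b) $p-tg\notin Z$ for every $t\ge0$.

**Proof**

Call $f_j$ active if $f_j(p)=F(p)$. We begin with two observations.

If $f_2$ is active, then $y\ne0$. Otherwise $x>0$ and $f_2(p)<0$, contrary to (4).

If $f_1$ is active, then $x>0$ and $y<x$. Indeed, $x\le0$ forces $y\ne0$ and $f_1\le6|y|<f_2$, while $y\ge x>0$ gives $f_2-f_1=8y-3x-h(x)>0$. In particular, $f_3$ is then inactive.

The following four cases are therefore exhaustive.

*Case 1: only $f_3$ is active.* By (4), $x\le0$, so $y\ne0$. Since $g=(\sigma-115,0)$, the step preserves $y$. Both assertions follow.

*Case 2: $f_2$ is active and $f_1$ is not.* Let $s=\operatorname{sign}y$. The vector $g$ is a convex combination of $(\sigma-3,14s)$ and $(\sigma-115,0)$, so $g^1\le-2$.

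The linear function $\lambda(x',y')=7x'+sy'$ satisfies $\lambda(g)\le0$. From $f_2\ge f_3$ we have $x\ge-|y|/8$, so $\lambda(p)>0$. Hence $\lambda(p-tg)>0$, whereas $\lambda\le0$ on $Z$.

*Case 3: $f_1$ is active, and either $f_2$ is inactive or $y>0$.* Put $u=(h'(x)+\sigma,6)$. If $f_2$ is inactive, then $g=u$. If it is active, $g$ has least norm on the segment from $u$ to $v=(\sigma-3,14)$. Since

$$\langle v-u,u\rangle=48-(h'(x)+3)(h'(x)+\sigma)>0,$$

again $g=u$. Thus $3<g^1<6$.

The function $\lambda(x',y')=x'-y'$ satisfies $\lambda(p)>0$ and $\lambda(g)<0$, and it is nonpositive on $Z$. This proves (b).

*Case 4: $f_1$ and $f_2$ are active and $y<0$.* Now $g$ has least norm on the segment from $u$ to $v=(\sigma-3,-14)$. We have $u-v=(b,20)$, where $b=h'(x)+3\in(7,8)$. The point of the line through $u$ and $v$ nearest to the origin is

$$\kappa\,(20,-b),\qquad \kappa=\frac{14h'(x)+20\sigma-18}{400+b^2}\in\Big(\frac{18}{464},\frac{72}{449}\Big).$$

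Its second coordinate lies between $-14$ and $6$, so this point is $g$. In particular $g^1=20\kappa>3/4$.

The function $\lambda(x',y')=h(x')+3x'+20y'$ vanishes at $p$, and its gradient $(b,20)$ at $p$ is orthogonal to $g$. Since $h$ is strictly convex and $g^1\ne0$, we get $\lambda(p-tg)>0$ for all $t>0$. On $Z$ we have $\lambda\le0$. ∎

We now state the main result.

**Theorem 1**

On $\mathbb R^3$ let

$$P_1(x,y,z)=F(x,y)+x+\frac z2,\qquad P_2(x,y,z)=F(x,y)-x+\frac z2 .$$

Both functions are Lipschitz, are maxima of four analytic convex functions, and equal $-1$ at $(0,0,-2)$.

Suppose that $(x_0,y_0)\notin Z$ and $z_0>F(x_0,y_0)$. Then every monotone steepest descent sequence starting at $c_0=(x_0,y_0,z_0)$ satisfies

$$P_i(c_n)\ge\tfrac12\big(z_0-F(x_0,y_0)\big)>0\qquad\text{for }i=1,2\text{ and all }n. \tag{5}$$

**Proof**

The first assertions are immediate from the definitions. Write $F_n=F(x_n,y_n)$. We prove by induction that

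$$(x_n,y_n)\notin Z,\qquad z_n-F_n\ge z_0-F_0. \tag{6}$$

By (4) we have $P_i(c_n)\ge z_n/2\ge(z_n-F_n)/2$, so (6) implies (5).

Assume (6) for $n$. A step with weights $w_1,w_2$ has the form

$$(x_{n+1},y_{n+1})=(x_n,y_n)-tg,\qquad z_{n+1}=z_n-t/2,$$

where $g$ is the vector of Lemma 1 with $\sigma=w_1-w_2$. Part (b) of that lemma gives the first relation in (6) for $n+1$.

Both constraints are violated at $c_n$, so (3) applies. With part (a) it yields

$$F_{n+1}-F_n\le\frac t4-t|g^1|\le-\frac t2=z_{n+1}-z_n .$$

This gives the second relation. ∎

By Proposition 1, Theorem 1 covers every monotone method that takes, at each step, the Euclidean direction of any of the three algorithms in [4].

**Remark 1**

Algorithm 2 of [4] assumes bounded sublevel sets. This assumption does not help. The proof confines the sequence to the bounded set $K=\{F\le F_0,\ 0\le z\le z_0\}$. Replace $P_i$ by $\max\{P_i,\delta\|c\|^2-1\}$, with $\delta>0$ so small that the new term is negative on $K$ and at $(0,0,-2)$.

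At points of $K$ satisfying (6), the values and subdifferentials are unchanged. A monotone step from such a point for the new constraints is also monotone for the old ones. Hence (5) remains true.

**Remark 2**

For continuously differentiable objectives, multiobjective steepest descent with a monotone line search has Pareto critical cluster points [6]. For nonsmooth convex objectives, Attouch, Garrigos and Goudou [2] proved monotonicity of the continuous steepest descent flow, and convergence of its bounded trajectories to weak Pareto optima.

Theorem 1 shows that explicit steps along the direction of that flow cannot in general retain both properties, however their lengths are chosen.

**Remark 3**

Both restrictions on the direction matter in this example. Where only $f_3$ is active, the signed weights $(58,-57)$ give the direction $(0,0,-1)$, which leads monotonically to feasibility.

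In Case 4 with $\sigma=0$, the point $(x,y)$ is a positive combination of $u$ and $v$. A suitably chosen subgradient therefore leads to the axis $x=y=0$, from which one more step suffices.

With infinitely many constraints we can also allow every subgradient. Let $A$ be the symmetric tridiagonal operator on $\ell^2$ with diagonal entries 8 and adjacent entries 1. For $\gamma\in\Gamma=[-1,1]^{\mathbb N}$ put

$$q_\gamma(y)=\Big(\langle y,Ay\rangle+\sum_j\gamma_jy_j|y_j|\Big)^{1/2}.$$

We have $6I\le A\le10I$. The function $q_\gamma^2$ is convex, because each $y_j^2+\gamma_jy_j|y_j|$ is convex. It is positively homogeneous of degree two and lies between $5\|y\|^2$ and $11\|y\|^2$. Hence $q_\gamma$ is convex and Lipschitz, and it is differentiable for $y\ne0$. The use of a tridiagonal operator to introduce one coordinate per step is standard in lower bounds [9].

**Theorem 2**

On $\ell^2\times\mathbb R$ consider the constraints $P_\gamma(y,z)=q_\gamma(y)+z/10$, $\gamma\in\Gamma$. They all equal $-1$ at $(0,-10)$.

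Let $y^0\ne0$ have finite support, and let $z_0>2q_0(y^0)$. Then every monotone subgradient sequence starting at $(y^0,z_0)$ satisfies

$$P_\gamma(c_n)\ge\tfrac1{10}\big(z_0-2q_0(y^0)\big)>0\qquad\text{for all }\gamma\text{ and }n.$$

**Proof**

Suppose that $y\ne0$ has finite support and $z>2q_0(y)$, so that all constraints are violated. Consider a monotone step $y'=y-tg$, $z'=z-t/10$ with $t>0$. It suffices to show that $y'$ is nonzero with finite support, and that $z'-2q_0(y')\ge z-2q_0(y)$.

The vector $g$ lies in the closed convex hull of the vectors

$$\nabla q_\gamma(y)=\frac{Ay+(\gamma_j|y_j|)_j}{q_\gamma(y)}.$$

Let $y_l$ be the last nonzero coordinate of $y$. Then $g_j=0$ for $j>l+1$, and $g_{l+1}/y_l\ge1/(\sqrt{11}\|y\|)$. Thus $y'$ has finite support and $y'_{l+1}\ne0$.

Next,

$$\langle Ay,g\rangle\ge\frac{\|Ay\|(\|Ay\|-\|y\|)}{\sqrt{11}\,\|y\|}\ge9\|y\|,$$

and consequently $\|g\|\ge0.9$. For $D=q_0(y')^2-q_0(y)^2$, expansion gives

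$$D\le-18t\|y\|+10t^2\|g\|^2. \tag{7}$$

Choose $\gamma_j=\operatorname{sign}(y'_j-y_j)$. The elementary inequality $\operatorname{sign}(b-a)(b|b|-a|a|)\ge(b-a)^2/2$ shows that

$$q_\gamma(y')^2-q_\gamma(y)^2\ge D+\tfrac12t^2\|g\|^2.$$

Monotonicity gives $q_\gamma(y')\le q_\gamma(y)+t/100$. Squaring this and using $10^{-4}\le\|g\|^2/4$, we obtain

$$D\le0.07\,t\|y\|-\tfrac14t^2\|g\|^2. \tag{8}$$

Adding (7) to 40 times (8) gives $41D\le-15.2\,t\|y\|$, so $D\le-t\|y\|/3$. In particular $q_0(y')\le q_0(y)\le\sqrt{10}\|y\|$. Therefore

$$q_0(y')-q_0(y)\le-\frac{t}{6\sqrt{10}}\le-\frac t{20}=\frac{z'-z}{2}.\qquad∎$$

**Remark 4**

The requirement in Theorem 2 is Definition 5 of [4], imposed for every possible value of the unknown parameter $\gamma$. Unlike the functions of Theorem 1, these functions are not smooth for fixed $\gamma$.

## 4. Numerical methods with arbitrary subgradients

We return to two constraints in finite dimension, and allow arbitrary subgradient sequences. In exchange, the method must obtain its information by examining the constraints.

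**Definition 3**

A *procedure of order $k$* selects successive affine subspaces of dimension at most $k$, called queries. For each query it receives the values and the full subdifferentials of both constraints at all points of that subspace.

Each query is determined by the earlier answers and by a random seed independent of the instance. The queries are assumed to depend measurably on the instance and the seed.

Memory and computation are unlimited, and queries need not satisfy (2). Every control applied by a procedure is counted as a query. Order 1 permits any exact line search. Order 2 permits an exact search over the plane spanned by the two gradients, and so over weights and step lengths together.

Let $m=k+3$. Fix a diagonal $m\times m$ matrix $A$ with distinct entries in $[1,2]$, and a unit vector $a\in\mathbb R^m$ with no zero coordinate. Put $q(y)=\langle y,Ay\rangle^{1/2}$.

A single step may now be orthogonal to $a$, and then (3) with $\ell$ proportional to $\langle a,y\rangle$ forces no decrease. The next lemma rests on the fact that this cannot happen in $m$ successive long steps.

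**Lemma 2**

There is $\eta\in(0,1/20]$ such that the following holds with $\varepsilon=\eta/\sqrt{6m}$. Let $\psi\ge0$ be a $C^1$ function with $\psi(0)=0$ and $\|\nabla\psi\|\le\eta$, and put $Q=q+\psi$. Suppose that for $0\le n<T$ we have $y_n\ne0$, $t_n\ge0$, $|\sigma_n|\le1$ and

$$y_{n+1}=y_n-t_ng_n,\qquad g_n=\nabla Q(y_n)+\sigma_n\eta a, \tag{9}$$

$$Q(y_{n+1})+\eta t_n|\langle a,g_n\rangle|\le Q(y_n)+\varepsilon^2t_n. \tag{10}$$

Then $\varepsilon^2\sum_{n<T}t_n\le2Q(y_0)$.

**Proof**

Write $Q_n=Q(y_n)$. For every $\eta\le1/20$ we have

$$\|y\|\le q(y)\le Q(y)\le1.05\,q(y)\le2\|y\|,\qquad 1\le\|\nabla q\|\le\sqrt2 .$$

Also $\|g_n-\nabla q(y_n)\|\le2\eta$. Hence $0.9\le\|g_n\|\le1.52$ and $\langle\nabla q(y_n),g_n\rangle\ge0.9$.

*Step 1: single steps.* By (10), $0.9t_n\le\|y_n\|+\|y_{n+1}\|\le2Q_n+\varepsilon^2t_n$. Therefore

$$t_n\le3Q_n,\qquad Q_{n+1}\le(1+3\varepsilon^2)Q_n. \tag{11}$$

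Call a step *short* if $t_n\le Q_n/10$, and *long* otherwise. Concavity of the square root gives

$$q(y+d)\le q(y)+\langle\nabla q(y),d\rangle+\|d\|^2/q(y).$$

Since $\psi$ is $\eta$-Lipschitz, a short step satisfies

$$Q_{n+1}-Q_n\le(-0.9+0.25+0.08)\,t_n\le-t_n/2. \tag{12}$$

*Step 2: blocks of long steps.* Let $n_1<\dots<n_m$ be successive long steps, possibly with short steps between them. Put $S=Q_{n_1}$. By (11) and (12), $Q_n\le2S$ throughout this block. So each long step has $t_n\le6S$, and

$$\varepsilon^2\sum_jt_{n_j}\le\eta^2S. \tag{13}$$

This bound also holds for a block with fewer than $m$ long steps. We claim that, for sufficiently small $\eta$, every complete block satisfies

$$Q_{n_m+1}\le(1-\eta^2)S. \tag{14}$$

Suppose that (14) fails. Put $L_n=Q_n-Q_{n+1}$ for short steps and $L_n=Q_n-Q_{n+1}+\varepsilon^2t_n$ for long ones. These numbers are nonnegative, and by (13) their sum over the block is at most $2\eta^2S$. It follows that:

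- $Q_n\ge S/2$ throughout the block;
- the short steps have $\sum t_n\le4\eta^2S$, by (12);
- each long step has $t_n\ge S/20$, and hence $|\langle a,g_n\rangle|\le40\eta$, by (10).

Set $u_j=y_{n_j}/S$ and $s_j=t_{n_j}/q(y_{n_j})$. Then $1/2\le\|u_1\|\le1$, $\|u_j\|\le2$ and $s_j\in[1/10,4]$. Moreover,

$$\|u_{j+1}-(I-s_jA)u_j\|\le12\eta+8\eta^2\quad(j<m),\qquad|\langle a,Au_j\rangle|\le84\eta\quad(j\le m).$$

These inequalities do not involve $\psi$. If they had solutions for arbitrarily small $\eta$, compactness would give $u_1\ne0$ and $s_j>0$ with

$$u_{j+1}=(I-s_jA)u_j,\qquad\langle a,Au_j\rangle=0.$$

Then $u_j=p_j(A)u_1$ for a polynomial $p_j$ of degree exactly $j-1$. Hence $\langle a,A^ju_1\rangle=0$ for $j=1,\dots,m$. The diagonal entries of $A$ are distinct and nonzero, and $a$ has no zero coordinate. This Vandermonde system therefore forces $u_1=0$, a contradiction. Fix $\eta$ for which (14) holds.

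*Step 3: summation.* Divide the long steps into successive groups of $m$, the last possibly incomplete. By (12) and (14), the value of $Q$ at the beginning of group $i=0,1,\dots$ is at most $(1-\eta^2)^iQ_0$. By (13), $\varepsilon^2\sum_{\rm long}t_n\le Q_0$.

Summing (12) over the short steps and (10) over the long ones gives $\frac12\sum_{\rm short}t_n\le2Q_0$. Since $4\varepsilon^2\le1$, the assertion follows. ∎

We now choose $\psi$ at random, so that a procedure cannot find a point from which a step leads to $y=0$.

Enumerate as $B_1,B_2,\dots$ the closed balls in $\mathbb R^m\setminus\{0\}$ with rational centres and positive rational radii. Let $B_j'$ be the concentric open ball of half the radius. Let $\chi_j$ be smooth, supported in $B_j$ and equal to 1 on $B_j'$. With $\omega(y)=\sqrt{1+\|y\|^2}-1$, put

$$\psi(y)=\frac\eta2\Big(\omega(y)+\sum_{j\ge1}\delta_j\chi_j(y)\langle\xi_j,y\rangle\Big), \tag{15}$$

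where the $\xi_j$ are independent and uniformly distributed in the unit ball.

Choose each constant $\delta_j>0$ so small that, for every $\xi_j$, the $j$-th term of the series has value, gradient and Hessian of norm at most $2^{-j}$, and has Hessian at least $-2^{-j}\nabla^2\omega$. This is possible because $B_j$ is compact and $\nabla^2\omega$ is positive definite.

Then $\psi$ is convex and $C^2$, with $\|\nabla\psi\|\le\eta$, $\psi(0)=0$ and $\nabla\psi(0)=0$. In particular $\psi\ge0$, so Lemma 2 applies. With $Q=q+\psi$, define on $\mathbb R^m\times\mathbb R$

$$P_{1,2}(y,z)=Q(y)\pm\eta\langle a,y\rangle+\varepsilon z. \tag{16}$$

Call $y\ne0$ *exceptional* if $\nabla Q(y)\in\operatorname{span}\{y,a\}$.

**Lemma 3**

For every procedure of order $k$, almost surely no query contains a point $(y,z)$ with $y$ exceptional.

**Proof**

Let $\Pi_1,\Pi_2,\dots$ be the projections of the queries to $\mathbb R^m$. Let $E_{l,j}$ be the event that $B_j$ misses $\Pi_1,\dots,\Pi_{l-1}$ while $\Pi_l\cap B_j'$ contains an exceptional point. This event is measurable, since the existence condition is a countable union of closed conditions on the instance and the query.

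Suppose that $\Pi_l$ is the first projection containing an exceptional point. That point lies outside the closed set $\{0\}\cup\Pi_1\cup\dots\cup\Pi_{l-1}$, so some $E_{l,j}$ occurs. It is therefore enough to show that each $E_{l,j}$ has probability zero.

Fix the seed and all $\xi_i$ with $i\ne j$. Suppose that $E_{l,j}$ occurs for one value of $\xi_j$. An answer does not depend on $\xi_j$ if the projected query misses $B_j$. By induction, the first $l$ queries are then the same for all values of $\xi_j$.

On $B_j'$ we have $\nabla Q(y)=G(y)+\frac12\eta\delta_j\xi_j$, where $G$ is $C^1$ and does not depend on $\xi_j$. Thus $E_{l,j}$ requires

$$\tfrac12\eta\delta_j\xi_j\in\{\mu y+\nu a-G(y):\ y\in\Pi_l\cap B_j',\ \mu,\nu\in\mathbb R\}.$$

This fixed set is a $C^1$ image of a manifold of dimension at most $k+2<m$, so it has Lebesgue measure zero. Fubini's theorem finishes the proof. ∎

**Theorem 3**

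Let $k\ge0$. The random constraints (16) on $\mathbb R^{k+4}$ are convex and 2-Lipschitz, and both equal $-1$ at $(0,-1/\varepsilon)$. For every procedure of order $k$, the following holds almost surely.

Every monotone subgradient sequence that starts at $c_0=(a,5/\varepsilon)$ and has all its terms in the queried subspaces satisfies $P_1(c_n)\ge1$ and $P_2(c_n)\ge1$ for all $n$.

**Proof**

The first assertions follow from (15) and (16). Assume the conclusion of Lemma 3, and write $c_n=(y_n,z_n)$. Since $P_i(y,z)\ge\varepsilon z$, it suffices to prove that $y_n\ne0$ and $\varepsilon z_n\ge1$ for all $n$. This holds for $n=0$.

Suppose it holds for all $n<T$. At these controls both constraints are violated and differentiable. Hence the steps have the form (9), with $z_{n+1}=z_n-\varepsilon t_n$, and monotonicity gives (10). By Lemma 2,

$$\varepsilon z_T=5-\varepsilon^2\sum_{n<T}t_n\ge5-2Q(a)\ge1.$$

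If $y_T=0$, then (9) shows that $y_{T-1}$ is exceptional. This is impossible, because $c_{T-1}$ lies in a query. ∎

The case $k=2$ is the result in $\mathbb R^6$ stated in the abstract. Theorem 3 also covers procedures that blend the directions of [4] with nonnegative coefficients, since such blends give subgradient steps.

**Remark 5**

The theorems concern directions formed from subgradients at the current control. They do not apply to methods using $\varepsilon$-subgradients or subgradients from nearby points [3], [7], [10]. Nor do they prevent one from computing a feasible control off-line, for example by the subgradient method [5], and then moving straight to it.

One case remains open. We do not know whether a fixed instance with finitely many constraints can stall all monotone subgradient sequences, including those chosen with complete knowledge of the instance.

## A numerical example

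Take the constraints of Theorem 1 and $c_0=(1,0,20)$. Then $F(1,0)=3+\sqrt2$, and

$$P_1(c_0)=14+\sqrt2\approx15.41,\qquad P_2(c_0)=12+\sqrt2\approx13.41.$$

A single move to $(0,0,-2)$ lowers both values to $-1$ and satisfies (2). Algorithm 1 of [4], which disregards (2), also reaches the feasible set in finitely many steps, by [4, Theorem 3]. Yet along every monotone steepest descent sequence both values remain at least

$$\tfrac12(17-\sqrt2)\approx7.79 .$$
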